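# The Worst-Case Advantage of Fixed-Size Stochastic Memory in Two-Corridor Mazes Is Stretched-Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic memory can outperform deterministic memory of the same size. A recent framework for memory in POMDPs illustrates this with a maze whose two corridors display different binary words of length four. We determine how far that example extends to corridors of length $n$, where the memory may be designed for the maze and the maze is chosen in the worst case. With two states, the best advantage over a memoryless agent is $\exp(-\Theta(\sqrt n))$. Additional states lower the exponent: for every fixed $k\ge3$ and all large $n$, a $k$-state memory achieves advantage at least $\exp(-n^{2/\log_2k})$ in every such maze. The memory we construct is acyclic, meaning that it never returns to a state it has left. For acyclic memory we construct mazes showing that the exponent $\Theta(1/\log k)$ is optimal. We also construct mazes in which every $k$-state stochastic memory has advantage at most $\exp(-n^{1/(9k^2)})$. Thus no fixed memory size guarantees an inverse-polynomial advantage, and memory size gives an infinite hierarchy. The exact exponent for unrestricted memory with $k\ge3$ remains open.

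## 1 Introduction

An agent in a partially observable environment must compress its history into memory. *Memory as State Abstraction Over History* (Anonymous, n.d.) classifies POMDPs by the finite memories they admit, and calls a memory *improving* if it does better than having no memory. Its Example 5.1 is a maze whose corridors display $1000$ and $0010$. No deterministic two-state memory is improving there, while a stochastic one raises the success probability from $1/2$ to $11/16$.

That classification mostly asks whether an improvement exists, and its authors list the dependence on the error parameter as a limitation. For two-corridor mazes, existence is always settled by two stochastic states, because these can encode a word in the binary expansion of a probability (Rabin, 1963). The resulting gain can be as small as $2^{-n}$. We ask how much gain $k$ states can guarantee.

Write $\delta_k(n)$ for the advantage of the best $k$-state memory in the worst maze of length $n$, and $\delta_k^{\rm ac}(n)\le\delta_k(n)$ for the same quantity with acyclic memory. A classical theorem on polynomials gives $\delta_2(n)=\exp(-\Theta(\sqrt n))$. We prove that for every fixed $k\ge3$ and all sufficiently large $n$,

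$$
\exp\big(-n^{2/\log_2k}\big)\le\delta_k^{\rm ac}(n)\le\exp\big(-n^{1/(3\log_2k)}\big),
\qquad
\delta_k(n)\le\exp\big(-n^{1/(9k^2)}\big). \tag{1}
$$

A sharper form of the first inequality shows that six states already beat the exponent $1/2$. To our knowledge, no better guarantee than $\exp(-O(\sqrt n))$ was known for any fixed number of states, and no stretched-exponential upper bound was known beyond two states.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines the mazes, Section 5 states the results, and Section 6 compares them. The appendices contain the proofs.

## 2 Background

**Memory functions:** A $k$-state memory function updates a state in $\{1,\dots,k\}$, possibly at random, after each observation and action. The policy sees the current observation and memory state. With binary observations and one available action, a memory is specified by an initial distribution $\alpha$ and two row-stochastic $k\times k$ matrices $M_0,M_1$. After a word $w=w_1\cdots w_n$, its state has distribution $\alpha M_w$, where $M_w=M_{w_1}\cdots M_{w_n}$. It is deterministic if both matrices have entries in $\{0,1\}$.

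**Norms:** For a matrix, $\|\cdot\|$ is the largest absolute row sum. This norm is submultiplicative and equals $1$ on stochastic matrices. Logarithms are natural unless a base is shown.

**Polynomials:** We use the following result for the two-state case only.

**Theorem 2.1** (Borwein et al., 1999). *There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$, the minimum of $\max_{[0,1]}|p|$ over nonzero polynomials $p$ of degree at most $n$ with coefficients in $\{-1,0,1\}$ lies between $e^{-c_1\sqrt n}$ and $e^{-c_2\sqrt n}$.*

## 3 Related Work

**Randomized memory:** Hellman & Cover (1971) showed that two randomized states can outperform any prescribed number of deterministic states on a suitably chosen testing problem. Our guarantee must instead hold in every maze of a given length. The two-state memory we use is a randomized form of the memory traces of Eberhard et al. (2025).

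**Separating words:** For deterministic memory, our task is the separating words problem of Goralčík & Koubek (1986). Chase (2021) showed that $\tilde O(n^{1/3})$ states suffice. Recent preprints give an upper bound of $n^{1/4+o(1)}$ (arXiv:2612.13417) and a lower bound of $\exp(\Omega(\sqrt{\log n}))$ (arXiv:2612.21244). Belovs et al. (2016) study quantum and affine automata. The deterministic upper bounds need a growing number of states, and the deterministic lower bounds do not constrain stochastic memory.

**Trace reconstruction:** The closest earlier technique is that of Burudgunte et al. (2026). They repeatedly enlarge a window around the first disagreement between two words. At each stage they multiply shifted statistics and apply a Fourier version of the linearity test of Blum et al. (1993). We take this strategy from them. Lemma C.1 is a version of their induction step for exponential filters, proved here in full. Their statistics refer to specified positions in a trace, which a memory of fixed size cannot count to. Our additional task is to obtain a statistic that a small time-invariant stochastic machine computes.

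**Hard pairs of words:** Dudík & Schulman (2003) combine counting with repeated substitution to construct words with equal subsequence counts. Our construction against acyclic memory follows that pattern. Our construction against general memory is an analogue, for stochastic matrices and words without inverses, of the almost laws for unitary groups of Thom (2013).

## 4 Memory Functions in Two-Corridor Mazes

**Definition 4.1 (Maze).** Let $x\ne y$ be words in $\{0,1\}^n$. The agent starts in one of two corridors, each with probability $1/2$. Its only action there is to move forward, and it observes the letters of $x$ in one corridor and those of $y$ in the other. It then reaches a junction that looks the same from both corridors and earns reward $1$ if it names its corridor.

Discounting multiplies every agent's return by the same factor, so we omit it.

**Definition 4.2 (Advantage).** The advantage of a memory is $\frac12\|\alpha M_x-\alpha M_y\|_1$.

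A memoryless agent has expected return $1/2$. The best policy for a memory of advantage $a$ has expected return $(1+a)/2$. A memory is therefore improving for expected return exactly when its advantage is positive.

**Definition 4.3 (Worst-case advantage).** Let $\delta_k(n)$ be the minimum, over distinct $x,y\in\{0,1\}^n$, of the largest advantage of a $k$-state memory. A memory is *acyclic* if $M_0$ and $M_1$ are upper triangular in some common ordering of the states. Self-loops are allowed. Define $\delta_k^{\rm ac}(n)$ by restricting to acyclic memories.

Both quantities are nondecreasing in $k$. They are nonincreasing in $n$, since appending a common suffix cannot increase any advantage. Every advantage is at most $\|M_x-M_y\|$.

## 5 Relationships Between Memory Size and Advantage

### 5.1 Two states

**Proposition 5.1.** ***Two states give exponent one half:*** *$\delta_2(n)=\exp(-\Theta(\sqrt n))$ as $n\to\infty$.*

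This is a short consequence of Theorem 2.1. See Appendix B.

### 5.2 More states

**Theorem 5.2.** ***Additional states make the exponent arbitrarily small:*** *There is an absolute constant $C$ such that, for all integers $j\ge0$ and $n\ge2$,*

$$
\delta^{\rm ac}_{4^j+2}(n)\ \ge\ \exp\big(-C^{j+1}\,n^{1/(j+2)}\log n\big).
$$

The memory searches for a short subsequence and discounts each gap at its own rate. We first allow complex rates. Quadrupling the length of the subsequence then makes the first disagreement detectable on a time scale $L$ times longer, provided the rates may oscillate $O(L)$ times faster than they decay.

Probabilities require real rates. Converting the rates one scale at a time would multiply the logarithm of the inverse advantage by $L$ at every scale, cancelling the gain. We convert all rates simultaneously and pay this factor once. See Appendix C.

### 5.3 Hard mazes

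**Theorem 5.3.** ***For acyclic memory, the exponent cannot decay faster than $1/\log k$:*** *Fix $k\ge2$ and let $J=\lceil\log_2k\rceil$. There is $c_k>0$ such that, for all sufficiently large $n$,*

$$
\delta_k^{\rm ac}(n)\le\exp\big(-c_k\,n^{1/(2J)}/\sqrt{\log n}\big).
$$

**Theorem 5.4.** ***For unrestricted memory of fixed size, the exponent is positive:*** *Fix $k\ge2$. There is $c_k>0$ such that, for all sufficiently large $n$,*

$$
\delta_k(n)\le\exp\big(-c_k\,n^{1/(8k^2+4)}\big).
$$

Both proofs are in Appendix D. To obtain (1) for $k\ge3$, take $j=\lfloor\log_4(k-2)\rfloor$ in Theorem 5.2 and use the strict inequalities $j+2>\frac12\log_2k$, $2J<3\log_2k$ and $8k^2+4<9k^2$.

**Corollary 5.5.** ***Memory size gives an infinite hierarchy:*** *For each $k\ge3$ and all sufficiently large $n$, there is a maze of length $n$ in which:*

1. *no deterministic $k$-state memory is improving;*
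2. *some stochastic two-state memory is improving, but every stochastic $k$-state memory has advantage at most $\exp(-n^{1/(9k^2)})$;*
3. *some acyclic memory with $4^{9k^2}+2$ states has advantage at least $\exp(-n^{1/(9k^2+1)})$.*

*Proof.* Take the maze from Theorem 5.4. From any fixed initial state, a deterministic memory has advantage $0$ or $1$, and the theorem excludes $1$. This proves item 1. Item 2 also uses Proposition 5.1. Item 3 is Theorem 5.2 with $j=9k^2$. ∎

## 6 Discussion

Table 1 lists the bounds on the exponent $\log\log(1/\delta)/\log n$, up to $o(1)$ as $n\to\infty$ with $k$ fixed. A smaller exponent means a larger advantage.

| Memory | Exponent at least | Exponent at most |
|---|---|---|
| 2 states | $1/2$ | $1/2$ |
| $k\ge3$ states, acyclic | $1/(2\lceil\log_2k\rceil)$ | $1/(\lfloor\log_4(k-2)\rfloor+2)$ |
| $k\ge3$ states, unrestricted | $1/(8k^2+4)$ | $1/(\lfloor\log_4(k-2)\rfloor+2)$ |

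Table 1: Worst-case exponents in two-corridor mazes.

**Consequences for the classification:** If any positive gain counts, all two-corridor mazes belong to one class, since two stochastic states always improve on no memory. If a gain of at least $1/\mathrm{poly}(n)$ is required, no fixed number of states covers them all. Between these requirements, a guarantee of $\exp(-n^{\beta})$ for small fixed $\beta>0$ needs $2^{\Theta(1/\beta)}$ acyclic states.

**Growing memory:** The constant in Theorem 5.2 is absolute, so $j$ may depend on $n$. Taking $j=\lfloor\sqrt{\log n}\rfloor$ shows that $2^{O(\sqrt{\log n})}$ states guarantee advantage $\exp(-2^{O(\sqrt{\log n})})$.

## 7 Conclusion

For every fixed number of states $k\ge2$, the worst-case advantage of stochastic memory in two-corridor mazes lies between two stretched exponentials. The exponent is $1/2$ for two states and tends to zero as states are added. For acyclic memory it has order $1/\log k$. Whether cycles allow a faster decay is the main remaining question.

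## References

Anonymous. Memory as state abstraction over history. Manuscript under review, n.d.

arXiv:2612.13417. Separating words with $O(n^{1/4+o(1)})$ states. Preprint, 2026.

arXiv:2612.21244. Superpolylogarithmic lower bound for the separating words problem. Preprint, 2026.

A. Belovs, J. A. Montoya, and A. Yakaryılmaz. Can one quantum bit separate any pair of words with zero-error? arXiv:1602.07967, 2016.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79, 1999.

A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

Z. Chase. Separating words and trace reconstruction. In *STOC*, 2021.

K. T. Chen, R. H. Fox, and R. C. Lyndon. Free differential calculus, IV. *Annals of Mathematics*, 68, 1958.

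M. Dudík and L. J. Schulman. Reconstruction from subsequences. *Journal of Combinatorial Theory, Series A*, 103, 2003.

O. Eberhard, M. Muehlebach, and C. Vernade. Partially observable reinforcement learning with memory traces. arXiv:2503.15200, 2025.

A. Edigarian and E. A. Poletsky. Product property of the relative extremal function. *Bulletin of the Polish Academy of Sciences, Mathematics*, 45, 1997.

P. Goralčík and V. Koubek. On discerning words by automata. In *ICALP*, 1986.

M. E. Hellman and T. M. Cover. On memory saved by randomization. *Annals of Mathematical Statistics*, 42, 1971.

B. Nagy and J. Zemánek. A resolvent condition implying power boundedness. *Studia Mathematica*, 134, 1999.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

M. O. Rabin. Probabilistic automata. *Information and Control*, 6, 1963.

A. Thom. Convergent sequences in discrete groups. *Canadian Mathematical Bulletin*, 56, 2013.

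## A Limitations

The results concern expected return in two-corridor mazes, and the memory may depend on both words. For unrestricted memory with $k\ge3$, the two exponents in Table 1 do not match. Theorems 5.3 and 5.4 hold for fixed $k$. Their constants come from a compactness argument, and we do not estimate them.

## B Proof of Proposition 5.1

*Lower bound.* At each step, overwrite the memory with the current letter with probability $1-\rho$. The advantage is $(1-\rho)|p(\rho)|$, where $p(\rho)=\sum_t(x_t-y_t)\rho^{n-t}$. Let $B=\max_{[0,1]}|p|$, so that $e^{-c_1\sqrt n}\le B\le n$. Since $|p'|\le n^2$ on $[0,1]$, some $\rho\in[0,1-B/(2n^2)]$ has $|p(\rho)|\ge B/2$. The advantage is then at least $B^2/(4n^2)$.

*Upper bound.* A word $w$ acts on the probability of the first state by an affine map $\pi\mapsto\kappa_w\pi+\beta_w$. The words $u=0011$ and $v=1100$ have the same slope $\kappa=(\kappa_0\kappa_1)^2\in[0,1]$.

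Take an extremal polynomial $p=\sum_{i=0}^N(a_i-b_i)\rho^i$ from Theorem 2.1, with $a_i,b_i\in\{0,1\}$. Substitute $1\mapsto u$ and $0\mapsto v$ in $a_N\cdots a_0$ and $b_N\cdots b_0$. The resulting words are distinct and have length $4(N+1)$. Every two-state memory has advantage $|\beta_u-\beta_v|\,|p(\kappa)|\le e^{-c_2\sqrt N}$ on them. Padding covers the other lengths. ∎

## C Proof of Theorem 5.2

Fix $A=11000>27e^6$. For $Q>0$, the sector

$$
S_Q=\{z\in\mathbb C:\operatorname{Re}z>0,\ |\operatorname{Im}z|\le Q\operatorname{Re}z\}
$$

is closed under addition and conjugation. For bounded sequences on $\mathbb Z$ and $z,s$ with positive real part, write

$$
(R_zf)(t)=\sum_{u\ge0}e^{-zu}f(t-u),\qquad \widehat h(s)=\sum_{t\ge0}h(t)e^{-st}.
$$

Call a pair $(f,g)$ *$(\lambda,\varepsilon)$-separated* if $f(t)=g(t)$ for all $t<0$ and $|\widehat{f-g}(s)|\ge\varepsilon$ for some $s\in S_A$ with $\operatorname{Re}s=\lambda$. We repeatedly use $\lambda/2\le1-e^{-\lambda}\le\lambda$ for $0<\lambda\le1$.

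### C.1 Passing to a longer time scale

**Lemma C.1.** *There is an absolute constant $K$ with the following property. Let $0<\lambda\le\Lambda\le1$ and $D\ge\max\{1,\log(1/\lambda)\}$. Suppose $f,g:\mathbb Z\to[-1,1]$ are $(\Lambda,e^{-D})$-separated. Then there are $q\in\{2,3,4\}$ and $z_1,\dots,z_q\in S_{12\Lambda/\lambda}$ such that the pointwise products $\prod_lR_{z_l}f$ and $\prod_lR_{z_l}g$ are $(\lambda,e^{-KD})$-separated.*

*Proof.* Let $h=f-g$ and let $s_0$ witness the separation. Put $m=\lceil K_0D\rceil$, where the absolute constant $K_0\ge5$ is fixed in Step 2. Put $p=e^{-\lambda}$ and $\Gamma=(1-p)R_\lambda$. Then $\Gamma^m$ is convolution with the probability distribution

$$
w(u)=(1-p)^m\binom{u+m-1}{m-1}p^u\qquad(u\ge0).
$$

Define

$$
F_t(\theta)=\sum_{v\le t}w(t-v)f(v)e^{-i\theta v},\qquad
H_t(s)=\sum_{v=0}^tw(t-v)h(v)e^{-sv},
$$

and define $G_t$ from $g$ as $F_t$ is defined from $f$. For real $\theta$ we have $|F_t(\theta)|,|G_t(\theta)|\le1$ and $F_t(\theta)-G_t(\theta)=H_t(i\theta)$. Also $|H_t(s)|\le2$ when $\operatorname{Re}s\ge0$.

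**Step 1: the difference is visible at most frequencies.** We have $\sum_{t\ge0}H_t(s_0)=\widehat h(s_0)$ and $\sum_uw(u)e^{\lambda u/2}=(1+\sqrt p)^m\le2^m$. With $T=4m/\lambda$, and using $\Lambda\ge\lambda$,

$$
\sum_{t>T}|H_t(s_0)|\le2\sum_{u+v>T}w(u)e^{-\lambda v}\le2e^{-\lambda T/2}\,2^m\,\frac4\lambda\le8e^{D-m}\le\tfrac12e^{-D}.
$$

Since $T+1\le5me^D$, some integer $\tau\in[0,T]$ satisfies $|H_\tau(s_0)|\ge2\varepsilon$, where $\varepsilon=e^{-2D}/(20m)$.

The Poisson inequality for bounded analytic functions on the right half-plane gives

$$
\log\varepsilon\le\int_{\mathbb R}\log\Big|\frac{H_\tau(i\theta)}2\Big|\,\frac{\Lambda\,d\theta}{\pi\big(\Lambda^2+(\theta-\operatorname{Im}s_0)^2\big)}.
$$

The integrand is nonpositive. On $[-\Lambda,\Lambda]$ the kernel is at least $4/(K_1\Lambda)$, where $K_1=4\pi(1+(A+1)^2)$. Set

$$
\kappa=\varepsilon^{K_1},\qquad E=\{\theta\in[-\Lambda,\Lambda]:|H_\tau(i\theta)|\ge\kappa\}.
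$$

It follows that $[-\Lambda,\Lambda]\setminus E$ has measure at most $\Lambda/4$. Since $h$ is real, $E=-E$.

**Step 2: a product with small total frequency sees the difference.** Call $(\theta_1,\dots,\theta_q)$ *admissible* if $q\in\{2,3,4\}$, all entries lie in $[-\Lambda,\Lambda]$, and $|\sum_l\theta_l|\le\lambda$. Let $N=\lceil1/\lambda\rceil$ and $\eta=\kappa^5/(1000N)$. We claim that some admissible tuple satisfies

$$
\Big|\prod_lF_\tau(\theta_l)-\prod_lG_\tau(\theta_l)\Big|>\eta. \tag{2}
$$

Suppose not, and drop the subscript $\tau$. For $\theta\in E$, the tuple $(\theta,-\theta)$ gives $\big||F(\theta)|^2-|G(\theta)|^2\big|\le\eta$. One of these two moduli is at least $\kappa/2$, so $|F(\theta)|\ge\kappa/3$. Thus $\chi=G/F$ is defined on $E$, and

$$
\chi(-\theta)=\overline{\chi(\theta)},\qquad|\chi(\theta)-1|\ge\kappa.
$$

For an admissible tuple with entries in $E$,

$$
\Big|\prod_l\chi(\theta_l)-1\Big|\le\eta(3/\kappa)^4\le\frac{\kappa}{12N}.
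$$

Each such product therefore equals $e^\zeta$ for some $|\zeta|\le\kappa/(6N)$.

Fix $\theta\in E\cap[0,\Lambda]$. For each $l=0,\dots,N$, choose $\beta_l\in[0,\Lambda]$ such that both $\beta_l$ and $l\theta/N-\beta_l$ lie in $E$. This is possible because the excluded values have measure at most $\Lambda/2$. Put $\psi_l=\chi(\beta_l)\chi(l\theta/N-\beta_l)$. Each of the $N+2$ numbers

$$
\psi_0,\qquad\psi_{l+1}\overline{\psi_l}\quad(0\le l<N),\qquad\chi(\theta)\overline{\psi_N}
$$

is a product over an admissible tuple in $E$. Solving successively for $\psi_0,\dots,\psi_N,\chi(\theta)$ gives $\chi(\theta)=e^\zeta$ with $|\zeta|\le(N+2)\kappa/(6N)\le\kappa/2$. Hence $|\chi(\theta)-1|<\kappa$, a contradiction. This proves (2).

We have $\log(1/\eta)=O(D+\log m)$ with an absolute implied constant. We can therefore fix $K_0$ so that $\eta\ge e^{-m}$ for all $D\ge1$.

**Step 3: the product varies slowly.** Take a tuple satisfying (2), let $\xi=\sum_l\theta_l$, and put

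$$
P(t)=e^{i\xi t}\Big(\prod_lF_t(\theta_l)-\prod_lG_t(\theta_l)\Big).
$$

Then $P(t)=0$ for $t<0$, and $|P(\tau)|\ge e^{-m}$.

Let $\nabla\phi(t)=\phi(t)-\phi(t-1)$. The identity $\nabla\Gamma\phi(t)=(1-p)\big(\phi(t)-\Gamma\phi(t-1)\big)$ gives $\|\nabla\Gamma\phi\|_\infty\le2\lambda\|\phi\|_\infty$. Each sequence $t\mapsto F_t(\theta)$ or $t\mapsto G_t(\theta)$ is $\Gamma^m$ applied to a sequence bounded by $1$. Its $a$-th difference is therefore bounded by $(2\lambda)^a$ for $a\le m$. The $a$-th difference of $e^{i\xi t}$ is bounded by $\lambda^a$. The discrete Leibniz rule yields

$$
\|\nabla^mP\|_\infty\le2(9\lambda)^m.
$$

For $s=\lambda+i\omega$ with $|\omega|\le\pi$, we have $\widehat{\nabla^mP}(s)=(1-e^{-s})^m\widehat P(s)$ and $|1-e^{-s}|\ge2\sqrt p\,|\sin(\omega/2)|\ge|\omega|/3$. If also $|\omega|>A\lambda$, then

$$
|\widehat P(s)|\le\frac4\lambda\Big(\frac{27}A\Big)^m\le4e^{D-6m}<e^{-5m}.
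$$

On the other hand, Fourier inversion gives

$$
\max_{|\omega|\le\pi}|\widehat P(\lambda+i\omega)|\ge e^{-\lambda\tau}|P(\tau)|\ge e^{-5m}.
$$

So $|\widehat P(s)|\ge e^{-5m}$ for some $s\in S_A$ with real part $\lambda$.

**Step 4: replace the window by single filters.** Cauchy's formula gives

$$
w(u)=\frac{(1-p)^m}{2\pi i}\oint_{|\rho-p|=(1-p)/2}\frac{\rho^{u+m-1}}{(\rho-p)^m}\,d\rho.
$$

Points on this circle have the form $\rho=e^{-z}$ with $\operatorname{Re}z\ge\lambda/4$ and $|\operatorname{Im}z|\le\arcsin((e^\lambda-1)/2)\le2\lambda$. Thus $w(u)=\int e^{-zu}\,d\nu(z)$ for a complex measure $\nu$ on such points, of total variation at most $2^m$. Consequently

$$
e^{i\theta t}F_t(\theta)=\int(R_{z-i\theta}f)(t)\,d\nu(z),
$$

and likewise for $g$. For $|\theta|\le\Lambda$, the rate $z-i\theta$ lies in $S_{12\Lambda/\lambda}$.

It follows that $\widehat P(s)$ is an integral, against a measure of total variation at most $16^m$, of transforms at $s$ of differences $\prod_lR_{z_l}f-\prod_lR_{z_l}g$. One of these transforms has modulus at least $16^{-m}e^{-5m}\ge e^{-8m}$. Take $K=16K_0$. ∎

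### C.2 Subsequence statistics

Fix distinct $x,y\in\{0,1\}^n$. Shift their positions so that the first disagreement is at $0$. A *chain* $c$ of length $r$ consists of letters $\sigma_1,\dots,\sigma_r$ and complex rates $z_1,\dots,z_{r-1}$. Its signal on $x$ is

$$
c_x(t)=\sum_{t_1<\dots<t_r=t}\ \prod_{l=1}^r\mathbf 1[x_{t_l}=\sigma_l]\ \prod_{l=1}^{r-1}e^{-z_l(t_{l+1}-t_l)},
$$

where all $t_l$ are positions of the word. Then $c_x(t)=c_y(t)$ for $t<0$. If the rates have nonnegative real part, then $|c_x|\le n^r$.

The next lemma is a weighted form of the infiltration product of Chen et al. (1958).

**Lemma C.2.** *Let $c^1,\dots,c^q$, with $q\le4$, be chains of length at most $r$ with rates in $S_Q$. Let $\zeta_1,\dots,\zeta_q\in S_Q$ and $Z=\sum_l\zeta_l$. There is a list of at most $16^{4r}$ chains $c'$, of length at most $4r$ and with rates in $S_Q$, such that $\prod_lR_{\zeta_l}c^l_x=\sum_{c'}R_Zc'_x$, and the same identity holds for $y$.*

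*Proof.* At time $t$, the left side is a sum over $q$ increasing tuples of positions at most $t$. List their union as $u_1<\dots<u_b$, and record which tuples contain each $u_a$. There are at most $\sum_{b\le4r}15^b\le16^{4r}$ records. Discard those that demand two different letters at one position.

Fix a remaining record and a gap from $u_a$ to $u_{a+1}$. The $l$-th factor contributes rate $0$ on this gap if its tuple has not begun, a rate of $c^l$ if the tuple is in progress, and $\zeta_l$ if it has ended. At least one tuple has begun, so the total rate lies in $S_Q$. From $u_b$ to $t$, the total rate is $Z$. Summing over $u_1<\dots<u_b\le t$ therefore gives one term $R_Zc'_x(t)$. ∎

**Lemma C.3.** *There is an absolute constant $C_1\ge4$ such that, whenever $n\ge2$, $L\ge1$ and $L^j\le n$, some chain $c$ of length at most $4^j$ with rates in $S_{12L}$ makes $(c_x,c_y)$ an $(L^{-j},n^{-C_1^{j+1}})$-separated pair.*

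*Proof.* Take $C_1=3K+18$, write $D_j=C_1^{j+1}\log n$, and induct on $j$.

For $j=0$, use the chain with the single letter $1$. At $s=1$, the transform of $c_x-c_y$ has modulus at least $1-1/(e-1)>1/4\ge e^{-D_0}$.

Suppose $c$ works for $j$ and $L^{j+1}\le n$. Put $r=4^j$, so that $r\log n\le D_j$. Taking either real parts or imaginary parts of $n^{-r}c_x$ and $n^{-r}c_y$ gives sequences $f,g$ with values in $[-1,1]$ that are $(L^{-j},e^{-3D_j})$-separated. Apply Lemma C.1 with $\lambda=L^{-j-1}$ and $D=3D_j$.

The sequence $f$ is a linear combination of the signals of $c$ and of the chain with conjugate rates. The absolute values of its coefficients sum to at most $1$, and $g$ has the same coefficients. Expand the products and apply Lemma C.2. This gives a chain $c'$ of length at most $4r$ with rates in $S_{12L}$, a rate $Z\in S_{12L}$, and a point $s\in S_A$ with real part $\lambda$, such that

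$$
\frac{|\widehat{c'_x-c'_y}(s)|}{|1-e^{-Z-s}|}\ge16^{-4r}e^{-3KD_j}.
$$

Here we used $\widehat{R_Zh}(s)=\widehat h(s)/(1-e^{-Z-s})$ for $h$ vanishing on $t<0$. The denominator is at least $\lambda/2\ge e^{-2D_j}$, and $16^{4r}\le n^{16r}\le e^{16D_j}$. Hence the numerator is at least $e^{-D_{j+1}}$. ∎

### C.3 Making all rates real

The loss in the next lemma does not depend on the number of variables. It is an explicit instance of the product property of relative extremal functions (Edigarian & Poletsky, 1997).

**Lemma C.4.** *Let $\Phi(s,z_1,\dots,z_{r-1})$ be entire, with $|\Phi|\le B$ whenever all arguments have nonnegative real part. Let $Q\ge2A$ and $D>0$. Suppose $|\Phi(s^*,z^*)|\ge Be^{-D}$, where $s^*\in S_A$ has real part $\lambda$ and each $z_l^*\in S_Q$. Then $|\Phi(s,z)|\ge Be^{-3QD}$ for some positive real $s,z_1,\dots,z_{r-1}$ with $s\le2(1+A^2)\lambda/Q$.*

*Proof.* Let $\varphi=\arctan Q$. On the strip $0\le\operatorname{Re}w<\pi/2$, define

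$$
z_l(w)=|z_l^*|\exp\big(iw\arg(z_l^*)/\varphi\big),\qquad s(w)=\frac b{\cos(w+iy_0)},
$$

where

$$
\tanh y_0=\frac{\operatorname{Im}s^*}{Q\lambda},\qquad b=\frac{|s^*|^2}\lambda\cos\varphi\cosh y_0.
$$

Since $|\tanh y_0|\le1/2$ and $\cos\varphi\le1/Q$, we have $b\le2(1+A^2)\lambda/Q$. The formula $\cos(\varphi+iy_0)=\cos\varphi\cosh y_0\,(1-iQ\tanh y_0)$ gives $s(\varphi)=s^*$. Also $z_l(\varphi)=z_l^*$.

All these functions have positive real part throughout the strip. For $z_l$ this holds because $|\arg z_l^*|\le\varphi$. For $s$ it holds because the cosine has positive real part there. On the line $\operatorname{Re}w=0$ they are real, and $s(w)\le b$.

Thus $\Psi(w)=\Phi(s(w),z(w))/B$ is analytic and bounded by $1$. Apply Hadamard's three-lines theorem on $0\le\operatorname{Re}w\le a$ and let $a\uparrow\pi/2$. This gives

$$
e^{-D}\le|\Psi(\varphi)|\le\Big(\sup_{y\in\mathbb R}|\Psi(iy)|\Big)^{1-2\varphi/\pi}.
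$$

Since $1-2\varphi/\pi=\frac2\pi\arctan(1/Q)\ge1/(2Q)$, the supremum is at least $e^{-2QD}$. ∎

### C.4 Constructing the memory

Set $L=n^{1/(j+2)}$ and take the chain $c$ from Lemma C.3, of length $r\le4^j$. Keep its letters fixed and regard

$$
\Phi(s,z)=\widehat{c_x-c_y}(s)
$$

as a function of $s$ and the rates. This is a finite sum of at most $n^r$ exponentials, each of modulus at most $1$ when all real parts are nonnegative. Apply Lemma C.4 with $B=n^r$, $Q=2AL$, $\lambda=L^{-j}$ and $D=2C_1^{j+1}\log n$. We obtain positive real $s,z_1,\dots,z_{r-1}$ with

$$
sn\le2AL,\qquad|\Phi(s,z)|\ge n^r\exp\big(-12A\,C_1^{j+1}L\log n\big).
$$

Return to positions $1,\dots,n$, and let $t_*$ be the first disagreement. Put $\rho_0=e^{-s}$ and $\rho_l=e^{-s-z_l}$ for $1\le l<r$. The memory has states $0,1,\dots,r,\bot$ and starts in state $0$.

- In state $l<r$, it stays with probability $\rho_l(1-1/n)$. If the current letter is $\sigma_{l+1}$, it advances to state $l+1$ with probability $\rho_l/n$.
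- In state $r$, it stays with probability $1-1/n$.
- All remaining probability goes to the absorbing state $\bot$.

This memory is acyclic and has at most $4^j+2$ states. Consider a run that advances at times $t_1<\dots<t_r$ and ends in state $r$. If the letters match, its probability is

$$
n^{-r}(1-1/n)^{n-r}e^{-st_r}\prod_{l=1}^{r-1}e^{-z_l(t_{l+1}-t_l)}.
$$

The probabilities of ending in state $r$ on $x$ and on $y$ therefore differ by

$$
n^{-r}(1-1/n)^{n-r}e^{-st_*}|\Phi(s,z)|\ \ge\ \tfrac14\exp\big(-2AL-12A\,C_1^{j+1}L\log n\big).
$$

This proves Theorem 5.2. ∎

## D Hard Mazes

Throughout this appendix $k$ is fixed, implied constants may depend on $k$, and $m$ is a sufficiently large integer.

### D.1 Powers of stochastic matrices

The next estimate is a uniform version of the bound satisfied by Ritt operators (Nagy & Zemánek, 1999).

**Lemma D.1.** *Let $\mathcal W$ be a compact set of $k\times k$ stochastic matrices that is closed under squaring. Suppose the powers of each member converge. Then there is $C_0\ge1$ such that $\|W^a(I-W)\|\le C_0/a$ for all $W\in\mathcal W$ and $a\ge1$.*

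*Proof.* The continuous functions $W\mapsto\|W^a(I-W)\|$ decrease pointwise to zero. By Dini's theorem, their maxima $\varepsilon(a)$ decrease to zero. The identity

$$
2W^{2a}(I-W)=(W^2)^a(I-W^2)+\big(W^a(I-W)\big)^2
$$

gives $2\varepsilon(2a)\le\varepsilon(a)(1+\varepsilon(a))$. Choose $a_0$ with $\varepsilon(a_0)\le1/3$. Then $\varepsilon(2^la_0)\le(2/3)^l/3$, so $\prod_l(1+\varepsilon(2^la_0))$ is finite. The same recurrence now shows that $2^l\varepsilon(2^la_0)$ is bounded. Monotonicity covers the remaining $a$. ∎

We apply the lemma to two sets: the upper triangular stochastic matrices, and $\{M^{k!}:M\text{ stochastic}\}$. In both, $1$ is the only eigenvalue of modulus one. For the second set, this holds because unimodular eigenvalues of a $k\times k$ stochastic matrix are roots of unity of order at most $k$. Since the powers are bounded, they converge.

### D.2 Proof of Theorem 5.3

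Take $C_0$ for the upper triangular stochastic matrices.

**Step 1: cancel first-order terms.** For $a\in\{0,1\}^{N_0}$, indexed from $0$, the $m$ moments $\sum_ia_i\binom il$ with $0\le l<m$ jointly take at most $(N_0^m+1)^m$ values. This is less than $2^{N_0}$ for some $N_0=O(m^2\log m)$. Hence two distinct words $a,b$ satisfy

$$
\sum_i(a_i-b_i)z^i=(1-z)^m\sum_{l=0}^{N_0-1-m}q_lz^l.
$$

Expanding $(1-z)^{-m}$ gives $|q_l|\le\binom{l+m}m$. Therefore

$$
\sum_l|q_l|\le\binom{N_0}{m+1}\le N_0(eN_0/m)^m.
$$

Let $d=\lceil2e^2C_0N_0/m\rceil$ and add $dm$ zeros at both ends of $a$ and $b$. Keep the names $a,b$ for the padded words, now indexed from $1$. Their length is $N=N_0+2dm=O(m^2\log m)$.

Let $V$ be upper triangular and stochastic. Let $\mathcal L$ and $\mathcal R$ denote left and right multiplication by $V$. These are commuting contractions, and for any matrix $\Delta$,

$$
\sum_{i=1}^N(a_i-b_i)V^{i-1}\Delta V^{N-i}
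=\big((\mathcal{LR})^d(\mathcal R-\mathcal L)\big)^m\sum_lq_l\mathcal L^l\mathcal R^{N_0-1-m-l}\Delta.
$$

The operator $(\mathcal{LR})^d(\mathcal R-\mathcal L)$ sends $X$ to $V^d(I-V)XV^d-V^dXV^d(I-V)$. By Lemma D.1, its norm is at most $2C_0/d$. Hence

$$
\Big\|\sum_{i=1}^N(a_i-b_i)V^{i-1}\Delta V^{N-i}\Big\|\le Ne^{-m}\|\Delta\|. \tag{3}
$$

**Step 2: iterate.** Start with $u_0=01$ and $v_0=10$. Obtain $u_{l+1}$ and $v_{l+1}$ from $a$ and $b$, respectively, by substituting $1\mapsto u_l$ and $0\mapsto v_l$. The words $u_l,v_l$ are distinct and have length $2N^l$.

Fix any acyclic memory, ordered so that its matrices are upper triangular. Let $\mathcal N_h$ be the space of matrices whose $(i,i')$ entry vanishes whenever $i'-i<h$. Then $\mathcal N_h\mathcal N_{h'}\subseteq\mathcal N_{h+h'}$, and $\mathcal N_h=\{0\}$ for $h\ge k$.

Put $\Delta_l=M_{u_l}-M_{v_l}$, and let $\varepsilon_l$ be its distance from $\mathcal N_{2^l}$. The matrices $M_0M_1$ and $M_1M_0$ have the same diagonal, so $\varepsilon_0=0$. Splitting $\Delta_l$ by entries gives $\Delta_l=X+Y$ with $X\in\mathcal N_{2^l}$, $\|X\|\le2$ and $\|Y\|=\varepsilon_l$.

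With $V=M_{v_l}$, telescoping twice gives

$$
M_{u_{l+1}}=V^N+\sum_ia_iV^{i-1}\Delta_lV^{N-i}+\sum_{i<i'}a_ia_{i'}V^{i-1}\Delta_lV^{i'-i-1}\Delta_lT_{i'},
$$

where $T_{i'}=\prod_{t>i'}(V+a_t\Delta_l)$ is upper triangular and stochastic. The same formula with $b$ gives $M_{v_{l+1}}$.

Subtract the two formulas. By (3), the first-order terms contribute at most $2Ne^{-m}$. There are fewer than $N^2$ second-order terms. Replacing both copies of $\Delta_l$ by $X$ changes each by at most $4\varepsilon_l$ and puts it in $\mathcal N_{2^{l+1}}$. Thus

$$
\varepsilon_{l+1}\le2Ne^{-m}+4N^2\varepsilon_l.
$$

For $J=\lceil\log_2k\rceil$ we conclude that $\|\Delta_J\|=\varepsilon_J\le(6N^2)^Je^{-m}\le e^{-m/2}$.

The words $u_J,v_J$ do not depend on the memory and have length $O((m^2\log m)^J)$. Take $m$ to be a sufficiently small constant multiple of $n^{1/(2J)}/\sqrt{\log n}$, rounded down, and pad to length $n$. ∎

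### D.3 Proof of Theorem 5.4

We construct $2^N$ words whose matrices, viewed as functions of the memory, lie close to a vector space of dimension much smaller than $N$. Two of them must then be uniformly close.

Let $N=m^{4k^2+2}$ and $\ell=k!$. Take $C_0$ for the set $\mathcal W=\{M^\ell:M\text{ stochastic}\}$.

**Step 1: two similar blocks.** Put $d=\lceil2\ell C_0N\rceil$ and

$$
u=\big(0^{\ell d}\,1\,0^{\ell(d+1)}\big)^\ell,\qquad v=\big(0^{\ell(d+1)}\,1\,0^{\ell d}\big)^\ell.
$$

These words are distinct and have the same length $O(N)$. For any $k$-state memory, put $V=M_v$ and $\Delta=M_u-M_v$. Then $V\in\mathcal W$. Lemma D.1, applied to $M_0^\ell$, gives $\|\Delta\|\le2\ell C_0/d\le1/N$.

For $b\in\{0,1\}^N$, let $w_b$ be obtained by substituting $1\mapsto u$ and $0\mapsto v$. These $2^N$ words are distinct and have length $O(N^2)$. Their matrices are $M_{w_b}=\prod_{i=1}^N(V+b_i\Delta)$.

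**Step 2: approximate all powers using few poles.** As in Newman (1964), we use poles that cluster geometrically near the singular point. On the circle $|\zeta|=1+1/N$ we have $\|(\zeta I-V)^{-1}\|\le N$ and

$$
(\zeta-1)(\zeta I-V)^{-1}=I-\sum_{a\ge0}\zeta^{-a-1}V^a(I-V).
$$

Lemma D.1 therefore gives

$$
\|(\zeta I-V)^{-1}\|\le\frac B{|\zeta-1|},\qquad B=3+C_0\log(N+1).
$$

Partition the circle into $P=O(\log^2N)$ arcs, with a point $\zeta_i$ on the $i$-th arc such that $|\zeta-\zeta_i|\le|\zeta_i-1|/(2B)$ throughout that arc. Such a partition exists because $|\zeta-1|$ is comparable to $1/N+|\arg\zeta|$. Each of the $O(\log N)$ dyadic ranges of this quantity needs $O(B)$ arcs. The partition does not depend on $V$.

On the $i$-th arc,

$$
(\zeta I-V)^{-1}=\sum_{l\ge0}(\zeta_i-\zeta)^l(\zeta_iI-V)^{-l-1},
$$

and the terms with $l\ge m$ have total norm at most $2N2^{-m}$. Insert the truncated series in

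$$
V^a=\frac1{2\pi i}\oint\zeta^a(\zeta I-V)^{-1}\,d\zeta.
$$

For $0\le a\le N$ we have $|\zeta^a|\le e$, so we obtain an approximation $r_a(V)$ with

$$
\|V^a-r_a(V)\|\le12N2^{-m}.
$$

Here $r_a(V)$ is a linear combination of the matrices $(\zeta_iI-V)^{-l}$ for $1\le i\le P$ and $1\le l\le m$. Its coefficients do not depend on $V$.

**Step 3: approximate all words.** Expand $M_{w_b}$ into terms $V^{a_0}\Delta V^{a_1}\cdots\Delta V^{a_r}$. At most $N^r/r!$ terms contain exactly $r$ copies of $\Delta$. Delete the terms with $r\ge m$, and replace each power $V^a$ in the others by $r_a(V)$. Call the result $\Phi_b$. Since $\|\Delta\|\le1/N$ and $N$ is polynomial in $m$, every memory satisfies

$$
\|M_{w_b}-\Phi_b\|\le\sum_{r\ge m}\frac1{r!}+e\big((1+12N2^{-m})^m-1\big)\le2^{-m/2}. \tag{4}
$$

Let $q(V)=\prod_{i=1}^P\det(\zeta_iI-V)$, which is nonzero for stochastic $V$. By Cramer's rule, the entries of $q(V)^mr_a(V)$ are polynomials in the entries of $V$ of degree at most $kPm$. Each term of $\Phi_b$ contains at most $m$ factors $r_a(V)$. Hence the entries of $q(V)^{m^2}\Phi_b$ are polynomials of degree at most $kPm^2+m$ in the $2k^2$ entries of $V$ and $\Delta$.

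All the functions $\Phi_b$ therefore lie in one real vector space of dimension

$$
d_*\le2k^2(kPm^2+m+1)^{2k^2}=O\big(m^{4k^2}\log^{4k^2}m\big).
$$

**Step 4: count.** Regard this space as a space of functions of $(M_0,M_1)$, normed by the supremum of $\|\cdot\|$ over all pairs of stochastic matrices. By (4), each $\Phi_b$ has norm at most $2$. Comparing volumes, a ball of radius $2$ contains at most

$$
(1+4\cdot2^m)^{d_*}=\exp\big(O(m^{4k^2+1}\log^{4k^2}m)\big)<2^N
$$

points at mutual distance at least $2^{-m}$. So two distinct words $b,b'$ give functions $\Phi_b,\Phi_{b'}$ at distance less than $2^{-m}$. By (4), every $k$-state memory satisfies

$$
\|M_{w_b}-M_{w_{b'}}\|\le3\cdot2^{-m/2}.
$$

These words have length $O(N^2)=O(m^{8k^2+4})$. Take $m$ to be a sufficiently small constant multiple of $n^{1/(8k^2+4)}$, rounded down, and pad to length $n$. ∎
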